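# Minimax Regret of Multinomial Logit Contextual Bandits with Non-Linear Utilities

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the minimax regret of *multinomial logit* (MNL) contextual bandits whose utilities depend smoothly, but not linearly, on a $d$-dimensional parameter. Hwang, Kim and Oh [1] proved a bound of $\tilde O(\kappa^{-3/2}d\sqrt T+\kappa^{-2}\mu^{-1}d\sqrt T)$, where $\kappa$ is the worst-case curvature of the choice model and $\mu$ is the growth constant of the squared loss. They asked whether the dependence on $\kappa$ can be reduced or removed. We show that, under their assumptions and after a polynomial burn-in, the minimax regret is

$$
\tilde\Theta\bigg(d\sqrt T\,\Big(1+\frac{C_h}{\kappa\mu\sqrt d}\Big)^{\frac d{2d+4}}\bigg),
$$

where $C_h$ bounds the Hessian of the utility. The optimal exponent of $1/\kappa$ is therefore $d/(2d+4)$. In contrast to the linear case, it is not zero. Our algorithm solves one likelihood problem, otherwise runs in polynomial time, and allows adversarial contexts after its exploration phase. The lower bound holds even for i.i.d. items with equal revenues. Both bounds extend to Hölder continuous gradients and to losses with slower than quadratic growth.

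## 1 Introduction

In the MNL contextual bandit, an agent repeatedly offers at most $K$ of $N$ items and observes which one, if any, a user chooses. The choice probabilities depend on unknown utilities of the item features. For linear utilities, efficient algorithms attain a leading regret term of $\tilde O(d\sqrt T)$ [2, 3]. The inverse curvature $1/\kappa$, which can be exponential in the range of the utilities, appears only in lower-order terms.

Less is known for non-linear utilities. The guarantees of Zhang and Luo [4] cover general function classes but grow polynomially with $N$. Hwang, Kim and Oh [1] obtained a tractable algorithm with $\tilde O(\sqrt T)$ regret and no dependence on $N$, for smooth parametric classes satisfying a geometric condition. Their leading term contains the factor $\kappa^{-2}\mu^{-1}$, and they give no lower bound. This leaves a basic question: *how must the regret depend on $\kappa$, $\mu$ and $d$ when the utility is non-linear?*

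We answer this question up to logarithmic factors. Our contributions are the following.

- **A smaller upper bound.** Under the assumptions of [1], our algorithm COL-MNL attains the rate in the abstract (Theorem 1). This rate is at most $\tilde O\big(d\sqrt T+d^{3/4}\sqrt{C_hT/(\kappa\mu)}\big)$.
- **A matching lower bound.** The rate is optimal jointly in $T,d,\kappa,\mu$ and $C_h$, for every assortment size $K$ (Theorem 2). In particular, no algorithm removes $\kappa$ from the leading term under these assumptions.
- **Weaker assumptions.** Both theorems hold for smoothness of order $s\in(1,2]$ and growth of order $q\ge2$. The setting of [1] is $s=q=2$, which turns out to be the only case in this range with $\sqrt T$ minimax regret.

**Table 1.** Leading regret terms for non-linear utilities, up to logarithms. The last four rows take $s=q=2$, with $\Lambda=C_h/(\kappa\mu\sqrt d)$. As in [1], tractability assumes access to a regression oracle.

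| Result | Utility | Tractable | Regret |
|---|---|---|---|
| $\varepsilon$-greedy [4] | Lipschitz | yes | $(dNK)^{1/3}T^{2/3}$ |
| Log-barrier [4] | Lipschitz | for constant $K$ | $K^2\sqrt{dNT}$ |
| ONL-MNL [1] | smooth | yes | $(\kappa^{-3/2}+\kappa^{-2}\mu^{-1})\,d\sqrt T$ |
| COL-MNL with one center (**this work**) | smooth | yes | $d\sqrt T(1+\Lambda)^{1/2}$ |
| COL-MNL (**this work**) | smooth | yes | $d\sqrt T(1+\Lambda)^{d/(2d+4)}$ |
| Lower bound (**this work**) | smooth | n/a | $d\sqrt T(1+\Lambda)^{d/(2d+4)}$ |

## 2 Preliminary

**Notations.** We write $[n]=\{1,\dots,n\}$, use $\|\cdot\|$ for the Euclidean norm, and put $\|x\|_V^2=x^\top Vx$. The letter $d$ denotes the parameter dimension, called $d_w$ in [1]. The symbols $\tilde O$ and $\tilde\Theta$ hide polylogarithmic factors.

### 2.1 Problem Setting

**MNL contextual bandits.** Let $\mathcal S=\{S\subseteq[N]:|S|\le K\}$. For utilities $u\in\mathbb R^N$, with $u_0=0$ for the outside option, define

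$$
p_i(S,u)=\frac{e^{u_i}}{1+\sum_{j\in S}e^{u_j}},\qquad i\in S\cup\{0\}.
$$

We call $e^{u_i}$ the *weight* of item $i$. In round $t$, the agent sees features $X_t=(x_{t1},\dots,x_{tN})\in\mathcal X^N$ and revenues $r_{ti}\in[0,1]$, with $r_{t0}=0$. It offers $S_t\in\mathcal S$ and observes $i_t\sim p(S_t,u_t^*)$, where $u^*_{ti}=f_{w^*}(x_{ti})$. With $R_t(S,u)=\sum_{i\in S}p_i(S,u)r_{ti}$, its regret is

$$
\mathrm{Regret}_T=\sum_{t=1}^T\Big[\max_{S\in\mathcal S}R_t(S,u_t^*)-R_t(S_t,u_t^*)\Big].
$$

**Non-linear parametric functions.** The utility class is $\mathcal F=\{f_w:w\in\mathcal W\}$, where $\mathcal W$ is a closed convex subset of the unit ball of $\mathbb R^d$. Convexity permits Taylor expansion along segments, which [1] also uses. Let $\mathcal W^*=\{w\in\mathcal W:f_w=f_{w^*}\text{ on }\mathcal X\}$.

**Assumption 1 (Realizability).** The agent knows $\mathcal F$, and $w^*\in\mathcal W$.

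**Assumption 2 (Boundedness).** For some $s\in(1,2]$, all $x\in\mathcal X$ and all $w,w'\in\mathcal W$, the gradients in the parameter satisfy

$$
\|\nabla f_w(x)\|\le C_g,\qquad \|\nabla f_w(x)-\nabla f_{w'}(x)\|\le C_h\|w-w'\|^{s-1}.
$$

Moreover, $p_0p_i\ge\kappa>0$ for every parameter, feature list, assortment $S$ and item $i\in S$.

The Hessian bound assumed in [1] gives $s=2$.

### 2.2 Challenges in Obtaining the Optimal Rate

Take $s=q=2$. After $n$ exploration rounds, the parameter can be located within squared distance about $d/(\kappa\mu n)$. Linearizing there leaves a utility error $\epsilon\approx C_hd/(\kappa\mu n)$, which costs about $\epsilon\sqrt d$ per round. Balancing this cost against $n$ suggests the rate $d^{3/4}\sqrt{C_hT/(\kappa\mu)}$.

Three issues separate this calculation from the minimax rate. First, the analysis after exploration must lose no further power of $\kappa$. Second, the suggested rate is not optimal for fixed $d$, because it pays to maintain several linearizations. Third, a tight lower bound needs two properties that appear to conflict. An estimation error of order $d/n$ calls for exponentially many hypotheses, whereas a $\sqrt d$ amplification of $\epsilon$ calls for a small, nearly orthogonal family.

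## 3 Main Results

### 3.1 Algorithm: COL-MNL

The algorithm keeps the two phases of [1, 5]. Its inputs are an exploration length $t_0$, a real number $M\ge1$, a radius $\rho$ and a logarithmic factor $L$. Define

$$
h=7\rho M^{-1/d},\quad \epsilon=C_hh^s,\quad \beta_n=200dL+4n\epsilon^2,\quad B_n=171dL\sqrt n+25\sqrt{dL}\,\epsilon n. \tag{1}
$$

**Uniform exploration phase.** For $t_0$ rounds the agent offers uniformly random assortments. It then computes a pilot $\hat w_0\in\mathcal W$ whose negative log-likelihood $\mathcal L(\hat w_0)$ is within $1$ of the minimum.

Next it builds a set $\mathcal C$ of centers. If $h\ge\rho$, then $\mathcal C=\{\hat w_0\}$. Otherwise it takes the points of $\hat w_0+(2h/\sqrt d)\mathbb Z^d$ within distance $\rho+h$ of $\hat w_0$ and projects them onto $\mathcal W$.

**Optimistic exploration phase.** Each center $c$ has its own learner, with state $(\theta,V,n,Z)$ initialized to $(0,I,0,0)$. In round $t$ this learner computes, for every item,

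$$
\phi_i=h\nabla f_c(x_{ti}),\quad u_i=f_c(x_{ti})+\phi_i^\top\theta,\quad b_i=\min\big\{\tfrac14,\sqrt{\beta_n}\|\phi_i\|_{V^{-1}}+\epsilon\big\},\quad z_i=u_i+b_i. \tag{2}
$$

It promises the revenue $\tilde R_t^c=\max_{S\in\mathcal S}R_t(S,z)$. The learner with the largest promise chooses the assortment, and only that learner is updated.

Put $\phi_0=0$, and let $\bar\phi$ and $\Sigma$ be the mean and covariance of $\phi_i$ under $i\sim p(S_t,u)$. The update is an online Newton step:

$$
V_+=V+\Sigma,\qquad \theta_+=\operatorname*{argmin}_{\|\theta'\|\le1}\big\|\theta'-\theta+4V_+^{-1}(\bar\phi-\phi_{i_t})\big\|_{V_+}. \tag{3}
$$

> **Algorithm 1: COL-MNL (Competing Optimistic Linearizations)**
>
> 1. For $t\le t_0$, offer $S_t\sim\mathrm{Unif}(\mathcal S)$.
> 2. Compute $\hat w_0$ and $\mathcal C$, and activate one learner per center.
> 3. For $t=t_0+1,\dots,T$:
>    - Select an active learner $c$ with the largest $\tilde R_t^c$. If none is active, offer $\emptyset$ and skip the remaining steps.
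>    - Offer an assortment $S_t$ attaining $\tilde R_t^c$, and observe $i_t$.
>    - Update $c$ by (3), and set $n\leftarrow n+1$ and $Z\leftarrow Z+\tilde R_t^c-r_{t,i_t}$.
>    - Deactivate $c$ if $Z>B_n$.

### 3.2 Regret Bounds

**Assumption 3 (Stochastic context in Phase I).** The lists $X_1,\dots,X_{t_0}$ are i.i.d. from an unknown distribution $\mathcal D$.

**Assumption 4 (Growth of the squared loss).** Let

$$
\ell_{\rm sq}(w)=\mathbb E_{X\sim\mathcal D,\,S\sim\mathrm{Unif}(\mathcal S)}\sum_{i\in S}\big(f_w(x_i)-f_{w^*}(x_i)\big)^2 .
$$

There are $q\ge2$, $\mu>0$ and $\ell_0\in(0,\infty]$ such that $\ell_{\rm sq}(w)\ge\min\{\ell_0,\frac\mu2\operatorname{dist}(w,\mathcal W^*)^q\}$ on $\mathcal W$.

**Discussion of assumptions.** The revenues, and the features after Phase I, may be chosen by an adaptive adversary. The geometric condition of [1], with constants $(\mu,\tau,\gamma)$, implies Assumption 4 with $q=2$ and $\ell_0=\frac\mu2(\tau/\mu)^{2/(2-\gamma)}$.

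Larger $q$ is needed even for one neuron. Take $f_w(x)=w_1\tanh(w_2x)$ on the unit ball, $w^*=0$, and $x$ uniform on $[-1,1]$. Then $\ell_{\rm sq}(w)\asymp w_1^2w_2^2$, so the smallest valid exponent is $q=4$.

Our bounds are expressed through

$$
\Lambda=C_h\sqrt{T/d}\,\big(\kappa\mu\sqrt T\big)^{-s/q},\qquad \alpha=\Big(1+\frac sq+\frac{2s}d\Big)^{-1}. \tag{4}
$$

For $s=q=2$, these equal $C_h/(\kappa\mu\sqrt d)$ and $d/(2d+4)$.

**Theorem 1 (Regret bound of COL-MNL).** *Suppose Assumptions 1–4 hold. For $\delta\in(0,1)$, set*

$$
L=\log\frac{15T(1+2TC_g)}\delta,\qquad t_b=\frac{32dL}\kappa\Big(\frac1{\ell_0}+\frac{(56C_g)^q}\mu\Big),\qquad \rho=\Big(\frac{32dL}{\kappa\mu t_0}\Big)^{1/q}.
$$

*For any $M\ge1$ and any integer $t_0\ge t_b$, with probability at least $1-\delta$,*

$$
\mathrm{Regret}_T\le t_0+173\,dL\sqrt{MT}+25\sqrt{dL}\,\epsilon T. \tag{5}
$$

*In particular, for a universal constant $C$, the choices $M=(1+\Lambda)^{2\alpha}$ and $t_0=\lceil dL\sqrt{MT}+t_b\rceil$ give*

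$$
\mathrm{Regret}_T\le CL\,d\sqrt T\,(1+\Lambda)^\alpha+t_b .
$$

**Theorem 2 (Lower bound).** *There are universal constants $c_0,C_0>0$ with the following property. Fix $d,K\ge1$, $1<s\le2\le q$, and $C_g,C_h,\kappa,\mu>0$. Put $\rho_0=\min\{\frac12,\frac1{C_g},(\frac{C_g}{dC_h})^{1/(s-1)}\}$, and suppose*

$$
\kappa\le\frac1{250K},\qquad \mu\le\frac{KC_g^2}{2d},\qquad \sqrt T\ge\frac{C_0\,d^{5/2}}{\kappa\mu\rho_0^q}. \tag{6}
$$

*There are $N$, $\mathcal F$ and a feature distribution such that Assumptions 1–4 hold for every $w^*\in\mathcal W$ with $\ell_0=\infty$, all $NT$ features are i.i.d., and all revenues equal $1$. For every algorithm, some $w^*\in\mathcal W$ gives*

$$
\mathbb E\,\mathrm{Regret}_T\ge c_0\,\iota^{-5/2}\,d\sqrt T\,(1+\Lambda)^\alpha,\qquad \iota=\min\{d,\log(ed(1+\Lambda))\}.
$$

**Discussion of Theorem 1.** For $s=q=2$, the exponent of $1/\kappa$ falls from $2$ in [1] to $d/(2d+4)$, and that of $1/\mu$ falls from $1$ to the same value. The term $t_b$ is logarithmic in $T$. Treating the boundedness constants as fixed, as [1] does, $t_b$ is dominated by the bound of [1] under its horizon condition $T\gtrsim\kappa^{-1}\ell_0^{-2}$.

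The gain does not rely on a longer stochastic phase. Take $M=1$ and the length $t_0=\lceil\kappa^{-3/2}d\sqrt T\rceil$ used in [1]. Once $t_0\ge t_b$, the Phase II terms in (5) are $\tilde O(d\sqrt T+C_h\mu^{-1}\sqrt{\kappa dT})$.

The pilot fit is the only non-convex estimation problem, and [1] needs the same fit. Each later round uses at most $MN$ utility and gradient evaluations, $M$ polynomial-time assortment optimizations [6], and one update (3). This cost does not grow with $t$. With the tuned parameters, $M\le T$ whenever Phase II is reached, and $M\le1+\Lambda$ if $s=q=2$.

For $s=q=2$, a single center with $t_0=\lceil dL\sqrt{(1+\Lambda)T}+t_b\rceil$ gives the leading term $\tilde O(d\sqrt{(1+\Lambda)T})$ by (5). This is already optimal when $d\ge\log(1+\Lambda)$.

**Discussion of Theorem 2.** Under (6), with $q$ fixed and $\ell_0=\infty$, we have $t_b=O(L\sqrt T)$. The two theorems therefore match up to logarithmic factors. The optimal exponent of $T$ is $(1+s/d)/(1+s/q+2s/d)$, which equals $1/2$ exactly when $s=q=2$.

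The restrictions on $\kappa$ and $\mu$ are natural. An assortment of size $K$ forces $\kappa\le1/(4K)$, since $p_0(1-p_0)\le1/4$. If $q=2$ and $w^*$ is interior to $\mathcal W$ and isolated in $\mathcal W^*$, then $\mathbb E\sum_{i\in S}\nabla f_{w^*}(x_i)\nabla f_{w^*}(x_i)^\top\succeq\frac\mu2I$. Taking traces gives $\mu\le2KC_g^2/d$.

Theorem 2 is a worst-case statement over utility classes. The hard class depends on $T$ and uses many items. A particular architecture, or a small $N$, may allow lower regret.

**Remark 1.** The constant $\kappa$ enters Theorem 1 only through the pilot. If Phase I offers uniformly random singletons, $\kappa$ can be replaced by $\kappa_1/K$, where $\kappa_1$ is the infimum of $p_0p_i$ over singletons (Appendix B). When $|f_w|\le C_f$, this is at least $e^{-C_f}/(4K)$, whereas $\kappa$ can be of order $e^{-3C_f}/K^2$.

### 3.3 Regret Analysis

The following lemmas use the assumptions and parameters of Theorem 1, with $t_b\le t_0<T$. Note that $t_0\ge t_b$ gives $C_gh\le1/8$. The proofs are in the appendix.

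**Convergence of $\hat w_0$.** Comparing Hellinger distance directly with utility error costs one power of $\kappa$. The reverse Lipschitz argument of [1] costs two.

**Lemma 1 (Pilot and centers).** *We always have $|\mathcal C|\le M$. With probability at least $1-\delta/5$, there are $c^\circ\in\mathcal C$ and $w^\circ\in\mathcal W^*$ with $\|w^\circ-c^\circ\|\le h$.*

**Confidence set and optimism.** Condition on a Phase I outcome for which such a pair exists. Call $c^\circ$ the *good learner*, and put $\theta^*=(w^\circ-c^\circ)/h$. This learner predicts every choice probability within a factor of two, so its analysis needs no worst-case curvature bound.

**Lemma 2 (Confidence set).** *With probability at least $1-2\delta/5$, the state of the good learner satisfies $\|\theta-\theta^*\|_V^2\le\beta_n$ throughout Phase II.*

**Lemma 3 (Optimism and survival).** *With probability at least $1-3\delta/5$, the good learner is never deactivated, and $\tilde R_t^{c^\circ}\ge\max_SR_t(S,u_t^*)$ in every round of Phase II.*

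The other learners need not be accurate. A selected learner promises at least the optimal revenue, and the test $Z\le B_n$ limits its total shortfall.

**The lower bound.** Our instances contain costly items that reveal coordinates of $w^*$, and many products of which one is slightly better than the rest. In high dimension, half of the coordinates carry a faint, nearly orthogonal encoding of the best product. The other half carry secret shares of its index.

The shares place the hypotheses far apart while revealing almost nothing about the index. This separation lets small smooth corrections erase the information that one product would give about another. It reconciles the two requirements in Section 2.2.

## 4 Conclusion

We identified, up to logarithmic factors, the minimax regret of MNL contextual bandits with smooth parametric utilities under a growth condition. In the setting of [1], the exponent of $1/\kappa$ can be lowered from $2$ to $d/(2d+4)$ and no further. Like ONL-MNL, our algorithm needs a likelihood oracle and bounds on the problem constants. We leave open whether the same rate is attainable without knowing $\mu$.

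---

## A Related Works

**Contextual MNL bandits.** For linear utilities, worst-case curvature was removed from the leading term for logistic bandits in [7], and such bounds are known for MNL bandits [2, 3]. Localizing the parameter before running Newton-type updates [9] is an idea used in [3, 8]. Lemma 2 adapts it to a misspecified model. The monotonicity statement in Lemma 4 is from [10].

**Beyond linear models.** The scheme of uniform exploration followed by local linearization is due to Liu and Wang [5] and was brought to MNL bandits in [1]. Other treatments of curvature use wide networks [11] or localized eluder dimensions [12, 13]. Their bounds involve complexity measures other than the number of parameters, so they do not conflict with Theorem 2.

**Sources of the techniques.** The $\epsilon\sqrt d$ cost of misspecification, the enlarged confidence radius, and the nearly orthogonal hard instances come from [14, 15]. Selecting an optimistic model and discarding it when its rewards fall short follows [16]; see also [17]. Secret sharing through nested codes is classical [18, 19]. The likelihood argument in Appendix B, the use of bump functions, and Assouad's method are standard [20, 21]. To our knowledge, the rate itself and the use of secret sharing to separate hypotheses in a smooth bandit model are new.

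## B Proof of Lemma 1

We repeatedly use the following fact: changing each utility by at most $x$ changes each log choice probability by at most $2x$.

**Likelihood bound.** For given $(X,S)$, let $p$ and $p'$ be the choice distributions under $w^*$ and $w$. Put $A=\sum_{i\in S\cup\{0\}}\sqrt{p_ip_i'}$ and $H(w)=1-\mathbb EA$. By independence,

$$
\mathbb E\,e^{(\mathcal L(w^*)-\mathcal L(w))/2}=(1-H(w))^{t_0}\le e^{-t_0H(w)}.
$$

Take a $1/(t_0C_g)$-net of $\mathcal W$ with at most $(1+2t_0C_g)^d$ points. By Markov's inequality and a union bound, with probability at least $1-\delta/5$ every net point satisfies

$$
t_0H(w)\le\tfrac12\big(\mathcal L(w)-\mathcal L(w^*)\big)+dL .
$$

Let $w$ be the net point nearest to $\hat w_0$. Their log choice probabilities differ by at most $2/t_0$. Hence $\mathcal L(w)\le\mathcal L(w^*)+3$ and $H(\hat w_0)\le H(w)+1/t_0$. It follows that $t_0H(\hat w_0)\le\frac52+dL<2dL$.

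**From Hellinger distance to utilities.** For arbitrary $w$, put $y_i=f_w(x_i)-f_{w^*}(x_i)$, so that $p_0p_i'/(p_ip_0')=e^{y_i}$. Lagrange's identity gives

$$
\begin{aligned}
2(1-A)\ge1-A^2&=\sum_{i<j}\Big(\sqrt{p_ip_j'}-\sqrt{p_jp_i'}\Big)^2\\
&\ge\sum_{i\in S}4\sqrt{p_0p_ip_0'p_i'}\,\sinh^2(y_i/4)\ge\frac\kappa4\sum_{i\in S}y_i^2 ,
\end{aligned}
$$

where the second line keeps only the pairs containing $0$. Thus $H\ge\kappa\ell_{\rm sq}/8$, and $\ell_{\rm sq}(\hat w_0)<16dL/(\kappa t_0)\le\ell_0$. By Assumption 4, some $w^\circ\in\mathcal W^*$ lies within $\rho$ of $\hat w_0$.

For singleton exploration, the same calculation gives $H\ge\frac{\kappa_1}{8N}\mathbb E\sum_{i\le N}y_i^2\ge\frac{\kappa_1}{8K}\ell_{\rm sq}$. This justifies Remark 1.

**Centers.** The case $h\ge\rho$ is immediate. Otherwise, the lattice point nearest to $w^\circ$ is within $h$ of it and is among those retained. Projection onto $\mathcal W$ does not increase this distance.

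The lattice cubes around the retained points lie in a ball of radius $3\rho$. The unit ball has volume at most $(2\pi e/d)^{d/2}$, so

$$
|\mathcal C|\le\Big(\frac{3\rho\sqrt{2\pi e}}{2h}\Big)^d\le(7\rho/h)^d=M .
$$

The retained points can be listed coordinate by coordinate in time polynomial in $d$ and $M$. ∎

## C Proof of Lemma 2

Consider a round in which the good learner is selected, and omit the index $t$. Expectations without a subscript are conditional on everything before the user's choice. Assumption 2 and $C_gh\le1/8$ give, for every item and in every round,

$$
u_i^*=f_{c^\circ}(x_i)+\phi_i^\top\theta^*+\xi_i,\qquad |\xi_i|\le\epsilon,\qquad \|\phi_i\|\le\tfrac18,\qquad |u_i-u_i^*|\le\tfrac14 . \tag{7}
$$

Write $p=p(S,u^*)$, $\hat p=p(S,u)$, and $p^\lambda=p(S,u^*+\lambda(u-u^*))$ for $\lambda\in[0,1]$. By (7), any two of these distributions agree coordinatewise within a factor $e^{1/2}<2$.

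Put $\xi_0=0$, $a_i=\phi_i^\top(\theta-\theta^*)$ and $g=\bar\phi-\phi_{i_t}$, and define

$$
Q=\operatorname{Var}_{\hat p}(a),\qquad Y=g^\top(\theta-\theta^*),\qquad Y'=\|g\|^2_{V_+^{-1}},\qquad \omega=\operatorname{tr}(V_+^{-1}\Sigma).
$$

Since $\|\theta^*\|\le1$, the projection in (3) cannot increase the $V_+$-distance to $\theta^*$. Hence

$$
\|\theta_+-\theta^*\|_{V_+}^2\le\|\theta-\theta^*\|_V^2+Q-8Y+16Y' . \tag{8}
$$

**The term $Q-8Y$.** We have $u-u^*=a-\xi$, and therefore

$$
\mathbb EY=\mathbb E_{\hat p}a-\mathbb E_pa=\int_0^1\operatorname{Cov}_{p^\lambda}(a,a-\xi)\,d\lambda\ge\int_0^1\frac{\operatorname{Var}_{p^\lambda}(a)-\epsilon^2}2\,d\lambda\ge\frac Q4-\frac{\epsilon^2}2 .
$$

Also $|Y|\le1/2$ and $\mathbb EY^2\le2Q$. Applying $e^x\le1+x+x^2$ to $x=-Y/16$ yields

$$
\mathbb E\exp\big((Q-8Y-4\epsilon^2)/128\big)\le1 .
$$

**The term $16Y'$.** We have $0\le16Y'\le1$ and $\mathbb EY'\le2\omega$. Since $e^x\le1+2x$ on $[0,1]$, it follows that $\mathbb E\exp(16Y'-64\omega)\le1$.

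**Summation.** The learner is selected before the user chooses. The products of these exponentials over its rounds are therefore supermartingales. By Ville's inequality, with probability at least $1-2\delta/5$, the sums over its first $n$ rounds satisfy, for every $n$,

$$
\sum(Q-8Y)\le4n\epsilon^2+128L,\qquad \sum16Y'\le64\sum\omega+L .
$$

Moreover, $\omega\le\log\det V_+-\log\det V$ and $\Sigma\preceq I$, so

$$
\sum\omega\le d\log(1+T)\le dL . \tag{9}
$$

Summing (8) gives $\|\theta-\theta^*\|_V^2\le1+129L+64dL+4n\epsilon^2\le\beta_n$. ∎

## D Proof of Lemma 3

We use the following lemma, proved in Section D.1.

**Lemma 4 (Optimistic revenue).** *Suppose $z\ge u^*$ coordinatewise. Let $S$ maximize $R_t(\cdot,z)$ with value $\tilde R$, and put $p=p(S,u^*)$. Then $\tilde R\ge\max_{S'}R_t(S',u^*)$, and*

$$
\big(\tilde R-R_t(S,u^*)\big)^2\le\sum_{i\in S}p_0p_i\big(e^{z_i-u_i^*}-1\big)^2 .
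$$

Work on the event of Lemma 2. By (7) and Cauchy–Schwarz, $|u_i-u_i^*|\le b_i$ for every item, whether or not the good learner is selected. Thus $0\le z_i-u_i^*\le2b_i\le1/2$, and Lemma 4 gives optimism.

Now take a round in which the good learner is selected. We have $e^{z_i-u_i^*}-1\le3b_i$, $p_0p_i\le4\hat p_0\hat p_i$ and $V_+\preceq2V$. In addition,

$$
\Sigma=\sum_{i<j}\hat p_i\hat p_j(\phi_i-\phi_j)(\phi_i-\phi_j)^\top\succeq\sum_{i\in S}\hat p_0\hat p_i\phi_i\phi_i^\top .
$$

Since $\sum_{i\in S}\hat p_0\hat p_i\le1/4$, each of its first $n$ rounds satisfies

$$
\big(\tilde R_t^{c^\circ}-R_t(S_t,u_t^*)\big)^2\le36\sum_{i\in S_t}\hat p_0\hat p_ib_i^2\le144\beta_n\omega+18\epsilon^2 .
$$

By (9) and Cauchy–Schwarz, these $n$ gaps sum to at most

$$
\sqrt{n(144\beta_ndL+18n\epsilon^2)}\le170dL\sqrt n+25\sqrt{dL}\,\epsilon n .
$$

Along the learner's own rounds, $R_t(S_t,u_t^*)-r_{t,i_t}$ is a martingale difference sequence with conditional range of length at most one. We pad it with zeros after the last selection. By Azuma–Hoeffding and a union bound, its partial sums are at most $\sqrt{nL}$ for all $n\le T$, except with probability $Te^{-2L}\le\delta/5$. Adding the two bounds gives $Z\le B_n$ for every $n$. ∎

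### D.1 Proof of Lemma 4

For any assortment $S$, utilities $u$ and number $y$,

$$
\Big(1+\sum_{i\in S}e^{u_i}\Big)\big(R_t(S,u)-y\big)=\sum_{i\in S}e^{u_i}(r_{ti}-y)-y . \tag{10}
$$

Every item of an optimal assortment therefore has revenue at least the optimal value, since removing it would otherwise increase that value. By (10) again, raising the utilities cannot lower the value of an optimal assortment. This proves the first claim.

Next, apply (10) with $y=\tilde R$ to both $z$ and $u^*$, and subtract:

$$
\tilde R-R_t(S,u^*)=\sum_{i\in S}p_i(r_{ti}-\tilde R)\big(e^{z_i-u_i^*}-1\big).
$$

Here $0\le r_{ti}-\tilde R\le1$, and

$$
\sum_{i\in S}p_i(r_{ti}-\tilde R)\le p_0\sum_{i\in S}e^{z_i}(r_{ti}-\tilde R)=p_0\tilde R\le p_0 .
$$

Cauchy–Schwarz with weights $p_i(r_{ti}-\tilde R)$ gives the second claim. ∎

## E Proof of Theorem 1

We may assume $t_0<T$. Phase I costs at most $t_0$. Let $c_t$ be the learner selected in round $t$, and let $(n_c,Z_c)$ be the final counters of learner $c$.

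On the events of Lemmas 1 and 3, we have $\tilde R_t^{c_t}\ge\max_SR_t(S,u_t^*)$. The regret of Phase II is then at most

$$
\sum_{c\in\mathcal C}Z_c+\sum_{t>t_0}\big(r_{t,i_t}-R_t(S_t,u_t^*)\big).
$$

The second sum is at most $\sqrt{TL}$ except with probability $\delta/5$. Each learner was active before its last selection, so $Z_c\le B_{n_c}+\mathbf 1\{n_c\ge1\}$. Since $\sum_cn_c\le T$ and $\sum_c\sqrt{n_c}\le\sqrt{MT}$, inequality (5) follows. The total failure probability is at most $\delta$.

For the tuned parameters, $\rho^q\le32/(\kappa\mu\sqrt{MT})$. Hence

$$
\sqrt d\,\epsilon T\le49\cdot32\;d\sqrt T\,\Lambda\,M^{-s/(2q)-s/d}\le1568\,d\sqrt{MT},
$$

because $\Lambda\le M^{1/(2\alpha)}=M^{1/2+s/(2q)+s/d}$. Substituting into (5) completes the proof. ∎

## F Proof of Theorem 2

### F.1 A common family of instances

Given $\rho\le\rho_0$, let $\mathcal W$ be the ball of radius $\rho$ about the origin. Put

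$$
a=40\kappa,\qquad G^2=2d\mu(2\rho)^{q-2}/K\le C_g^2 .
$$

The feature space is finite and contains two kinds of items:

- *probes* $k\in[d]$, with utility $\log a+Gw_k$;
- *products* $j\in[J]$, with utility $-\log K+\psi_j(w)$.

Call the functions $\psi_j$ *admissible* if, on $\mathcal W$, they satisfy $|\psi_j|\le1$ and the two gradient bounds of Assumption 2. Each feature is independently a uniform probe with probability $1/2$, and a uniform product otherwise. All revenues equal $1$.

**Verification of the assumptions.** Suppose the $\psi_j$ are admissible. Probe weights lie in $[a/e,ea]$, where $ea\le1/(2K)$. Product weights lie in $[1/(eK),e/K]$. Every assortment thus has total weight at most $e$, and $p_0p_i\ge a/(e(1+e)^2)\ge\kappa$.

For $N\ge2K$, a uniform assortment has mean size at least $K/2$. The probes alone then give

$$
\ell_{\rm sq}(w)\ge\frac{KG^2}{4d}\|w-w^*\|^2\ge\frac\mu2\|w-w^*\|^q .
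$$

Hence Assumptions 1–4 hold for every $w^*\in\mathcal W$.

**A relaxed game.** Allow the agent to fill each of $K$ slots with any probe, any product, or nothing, with repetitions permitted. Measure regret against $K$ copies of the best product. Any algorithm for the original game can be run in this game by sampling the features internally.

The two regrets coincide if every product appears at least $K$ times in every round. This event has probability tending to one as $N\to\infty$. For large $N$, any positive lower bound for the relaxed game therefore holds in the original game up to a factor of two. We work in the relaxed game from now on.

**Two elementary bounds.** An assortment of total weight $W$ earns $W/(1+W)$. Since $(1+e)^2<14$,

$$
\text{regret in a round}\ge\tfrac1{14}\sum_{\text{slots}}(\text{best product's weight}-\text{weight in the slot}). \tag{11}
$$

Second, $\mathrm{KL}(p(S,u)\,\|\,p(S,u'))$ equals half the variance of $u-u'$ under an intermediate MNL distribution, by Taylor's theorem. Therefore

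$$
\mathrm{KL}\big(p(S,u)\,\|\,p(S,u')\big)\le\tfrac12\sum_{i\in S}\max\{e^{u_i},e^{u_i'}\}(u_i-u_i')^2 . \tag{12}
$$

The next two lemmas are proved in Section F.4. Put $c_1=10^{-12}$.

**Lemma 5 (Hidden product).** *Let the $\psi_j$ be admissible, and let $n>0$ satisfy*

$$
20\kappa\mu n(2\rho)^q=c_1d,\qquad J\ge\max\{16,\,n^2/(c_1T)\}. \tag{13}
$$

*Put $\Delta=n/T$. Suppose there are a possibly empty set $I\subseteq[d]$ and finitely supported distributions $\nu_1,\dots,\nu_J$ on $\mathcal W$ such that, for $w\sim\nu_j$:*

1. *$\psi_i(w)=\Delta\mathbf 1\{i=j\}$ for every product $i$;*
2. *$|w_k|\le\rho/d$ for $k\notin I$;*
3. *$w_k=\pm\rho/\sqrt d$ for $k\in I$, and any set of at most $d/100$ of these signs is jointly uniform.*

*Then every algorithm has expected regret at least $n/56$ for some $w^*\in\mathcal W$.*

**Lemma 6 (Separated secret sharing; cf. [18, 19]).** *Let $D\ge32$ and $m\le D/8$ be positive integers. There are $2^m$ disjoint nonempty sets $A_j\subseteq\{\pm1\}^D$ with two properties. Distinct points of $\bigcup_jA_j$ differ in more than $D/50$ coordinates. Under the uniform distribution on any $A_j$, any set of at most $D/50$ coordinates is jointly uniform.*

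### F.2 The case $\Lambda\ge1$

**Bumps.** The function $\zeta(x)=(1-\|x\|^2)_+^3$ is $C^2$, with gradient norm at most $2$ and Hessian norm at most $6$. Suppose the points $w_l$ are $2\eta$-separated and $|\gamma_l|\le H$. The summands of $F(w)=\sum_l\gamma_l\zeta((w-w_l)/\eta)$ are then nonzero on disjoint sets. Consequently $F(w_l)=\gamma_l$, and

$$
|F|\le H,\qquad \|\nabla F\|\le\frac{2H}\eta,\qquad \|\nabla F(w)-\nabla F(w')\|\le\frac{6H}{\eta^s}\|w-w'\|^{s-1}. \tag{14}
$$

The last inequality follows from the Hessian bound when $\|w-w'\|\le\eta$, and from the gradient bound otherwise. For $s=2$, our instances thus also satisfy the Hessian assumption of [1].

**Scales.** Put $c_2=10^{-6}c_1$ and $m=\lceil\log_2(16d^2\Lambda^2)\rceil$. Set

$$
n=y\,d\sqrt T,\qquad y=\begin{cases}c_2\Lambda^\alpha d^{-5/2},&d<16m,\\ c_2\Lambda^\alpha m^{-1/2},&d\ge16m.\end{cases}
$$

Define $\rho$ by the equality in (13), and let $\Delta=n/T$. Since $y\ge c_2d^{-5/2}$, condition (6) gives $\rho\le\rho_0$ for a large enough $C_0$. From (4) and $s\le2\le q$,

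$$
\frac\Delta{C_h\rho^s}\le\frac{80}{c_1}\cdot\frac{y^{1+s/q}\sqrt d}\Lambda . \tag{15}
$$

**Small dimension: $d<16m$.** Let $k=\lceil16\Lambda^{2\alpha/d}\rceil\le17\Lambda^{2\alpha/d}$. Take the $J=k^d$ points $w^j$ of the grid $\frac\rho{dk}[k]^d$. With $\eta=\rho/(2dk)$, set

$$
\psi_j(w)=\Delta\,\zeta\big((w-w^j)/\eta\big).
$$

By (14) and (15), the Hölder constant of $\nabla\psi_j$ is at most

$$
24d^2k^s\Delta\rho^{-s}\le24\cdot289\cdot80\cdot10^{-6}\,C_h\,\Lambda^{\alpha(1+s/q+2s/d)-1}\le C_h .
$$

In particular $6\Delta\le C_h\eta^s$. This gives $\|\nabla\psi_j\|\le C_h\rho^{s-1}\le C_g$ and $|\psi_j|\le C_g\rho\le1$, so the functions are admissible.

We also have $J\ge16\Lambda^{2\alpha}\ge y^2d^2/c_1=n^2/(c_1T)$. Lemma 5 applies with $I=\emptyset$ and $\nu_j$ the point mass at $w^j$. In this case $d=O(\iota)$, so $n/56$ has the claimed order.

**Large dimension: $d\ge16m$.** Let $J=2^m$, $d_1=\lfloor d/2\rfloor$ and $D=d-d_1$. There are vectors $v_1,\dots,v_J\in\{\pm1\}^{d_1}$ with

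$$
|v_i^\top v_j|/d_1\le3\sqrt{m/d}\qquad(i\ne j).
$$

Indeed, $d_1\ge d/3$, so by Hoeffding's inequality a random pair fails with probability at most $2e^{-3m/2}\le2/J^2$. A union bound over pairs proves existence.

Take the sets $A_j$ of Lemma 6. For $\sigma\in A_j$, define

$$
w^{j,\sigma}=\Big(\frac\rho d\,v_j,\ \frac\rho{\sqrt d}\,\sigma\Big)\in\mathcal W .
$$

The second blocks make these points $(\rho/5)$-separated. Let $\eta=\rho/10$, and define

$$
\lambda_i(w)=\frac{\Delta d}{\rho d_1}\,v_i^\top w_{1:d_1},\qquad 
\psi_i(w)=\lambda_i(w)-\sum_{j\ne i}\sum_{\sigma\in A_j}\lambda_i(w^{j,\sigma})\,\zeta\Big(\frac{w-w^{j,\sigma}}\eta\Big).
$$

Since $\lambda_i(w^{j,\sigma})=\Delta v_i^\top v_j/d_1$, we have $\psi_i(w^{j,\sigma})=\Delta\mathbf 1\{i=j\}$. The bump heights are at most $3\sqrt{m/d}\,\Delta\le\Delta$.

The function $\lambda_i$ is linear. By (14), (15) and $\alpha(1+s/q)\le1$, the Hölder constant of $\nabla\psi_i$ is therefore at most

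$$
1800\sqrt{m/d}\,\Delta\rho^{-s}\le1800\cdot80\cdot10^{-6}\,C_h\le C_h .
$$

In particular $\Delta\le C_h\rho^s\sqrt d/1800$. Together with $\|\nabla\lambda_i\|\le\sqrt{3d}\,\Delta/\rho$, this gives

$$
\|\nabla\psi_i\|\le22\sqrt d\,\Delta/\rho\le dC_h\rho^{s-1}\le C_g,\qquad |\psi_i|\le3\sqrt d\,\Delta\le C_g\rho\le1 .
$$

Thus the functions are admissible. Also $J\ge16d^2\Lambda^2\ge n^2/(c_1T)$. Lemma 5 applies with $I$ the last $D$ coordinates and $\nu_j$ uniform on $\{w^{j,\sigma}:\sigma\in A_j\}$. In this case $m=O(\iota)$, so $n/56$ is again at least of the claimed order.

### F.3 The case $\Lambda<1$

It suffices to prove a bound of order $d\sqrt T$. Take $\rho=\rho_0$, index the products by $v\in\{\pm1\}^d$, and let $\psi_v(w)=C_gv^\top w/\sqrt d$. These functions are admissible.

Let $w^*=\varepsilon\sigma$, where $\sigma$ is uniform on $\{\pm1\}^d$ and $\varepsilon=\sqrt{d/T}/(4C_g)$. Condition (6) gives $\sqrt T\ge d/(C_g\rho_0)$. Hence $w^*\in\mathcal W$ and $\Delta:=d/(4\sqrt T)\le1$.

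Label each slot by its product, using the all-ones label for probes and empty slots. A slot labelled $v$ loses weight at least $\Delta\operatorname{Ham}(v,\sigma)/(2Kd)$, where $\operatorname{Ham}$ is Hamming distance. Let $\hat\sigma$ be the label of a uniformly chosen slot among all $KT$. By (11),

$$
\mathbb E\,\mathrm{Regret}_T\ge\frac{\Delta T}{28d}\,\mathbb E\operatorname{Ham}(\hat\sigma,\sigma).
$$

Let $P_\sigma$ be the law of the history, and let $\sigma^k$ be $\sigma$ with coordinate $k$ flipped. Every utility is affine with gradient norm at most $C_g$. The chain rule and (12) therefore give

$$
\sum_k\mathrm{KL}(P_\sigma\|P_{\sigma^k})\le2eT\varepsilon^2C_g^2\le d/2 .
$$

By Pinsker's and Jensen's inequalities, the average over $k$ of the total variation distances is at most $1/2$. The error probability for coordinate $k$ is at least $\frac12(1-\mathbb E_\sigma\mathrm{TV}(P_\sigma,P_{\sigma^k}))$. Thus $\mathbb E\operatorname{Ham}(\hat\sigma,\sigma)\ge d/4$, and the expected regret is at least $d\sqrt T/448$. This completes the proof of Theorem 2. ∎

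### F.4 Proofs of Technical Lemmas

#### F.4.1 Proof of Lemma 5

The equality in (13) is equivalent to

$$
Kn\,a\,G^2\rho^2=c_1d^2 . \tag{16}
$$

Halt the interaction just before any round that would take the total number of offered probes above $Kn$. Let $N_j$ count the copies of product $j$ offered in this halted run, and put $\mathcal E_j=\{N_j\le8KT/J\}$.

**Step 1: $\mathcal E_j$ forces large regret.** Let $w^*$ lie in the support of $\nu_j$. If the run halts early, the original algorithm offers more than $Kn$ probes, each losing weight at least $1/(2K)$. Otherwise, on $\mathcal E_j$, at least $KT/2$ slots lack product $j$, and each loses weight at least $\Delta/K$. In both cases, (11) gives regret at least $n/28$.

**Step 2: removing the faint signals.** Let $P_w$ be the law of the halted run. Let $Q_w$ be its law when every product has weight $1/K$, every probe outside $I$ has weight $a$, and the probes in $I$ are unchanged.

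Fix $w$ in the support of $\nu_j$. To decide whether $\mathcal E_j$ occurs, we may also stop just before $N_j$ would exceed $8KT/J$. By the chain rule, (12), (13) and (16), the KL divergence between the two laws of this shorter run is at most

$$
\frac12\Big[Kn\cdot ea\Big(\frac{G\rho}d\Big)^2+\frac{8KT}J\cdot\frac eK\Delta^2\Big]\le\frac{9e}2c_1 .
$$

Pinsker's inequality gives $P_w(\mathcal E_j)\ge Q_w(\mathcal E_j)-0.01$.

**Step 3: the remaining signs hide $j$.** The law $Q_w$ depends only on the signs $(\sigma_k)_{k\in I}$. Let $\bar Q_j$ be its mixture under $\nu_j$, and let $\bar Q$ be its mixture under independent uniform signs. We simulate $Q_w$ while querying few signs.

An MNL choice can be generated by independent exponential clocks. The outside option rings at time $U_t\sim\mathrm{Exp}(1)$, each item rings at a rate equal to its weight, and the first to ring is chosen.

Put $\chi=G\rho/\sqrt d$. For each $k\in I$, take a Poisson process on $[0,\infty)$ of rate $ae^{\sigma_k\chi}$. When $l\ge1$ copies of probe $k$ are offered, read the next unread interval of length $lU_t$ from this process. If its first point has offset $x$, a uniformly chosen copy rings at time $x/l$. If it contains no point, no copy rings before $U_t$. All other items use fresh clocks. By independence of Poisson increments, this generates $Q_w$.

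Let $\ell=10^4Kn/d$. On $[0,\ell]$, the processes with rates $ae^{\chi}$ and $ae^{-\chi}$ have KL divergence at most

$$
\tfrac12\,\ell\,ea(2\chi)^2=2e\cdot10^{-8},
$$

by (16). By Pinsker's inequality, they can be coupled to agree on $[0,\ell]$ except with probability $2\cdot10^{-4}$.

Sample such a pair in advance for each $k$, independently of the signs and of the other pairs. The simulator queries $\sigma_k$ only if the pair disagrees on $[0,\ell]$, or when it must read beyond $\ell$.

The assortment is chosen before $U_t$ is drawn, so the expected total length read is at most $Kn$. The expected number of queries is therefore at most

$$
2\cdot10^{-4}d+Kn/\ell=3\cdot10^{-4}d .
$$

By Markov's inequality, more than $d/100$ queries occur with probability at most $0.03$.

Now fix all randomness other than the signs. The simulator becomes a deterministic decision tree on the signs. By hypothesis 3, each leaf of depth at most $d/100$ has the same probability under $\nu_j$ as under uniform signs. Hence $\bar Q_j(\mathcal E_j)\ge\bar Q(\mathcal E_j)-0.03$.

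**Step 4: averaging.** Since $\sum_jN_j\le KT$, at least $7J/8$ of the events $\mathcal E_j$ hold in every run. Consequently,

$$
\frac1J\sum_j\mathbb E_{w\sim\nu_j}P_w(\mathcal E_j)\ge\frac78-0.04>\frac12 .
$$

Together with Step 1, this proves the lemma. ∎

#### F.4.2 Proof of Lemma 6

Let $r=\lfloor D/2\rfloor$, and draw uniform binary matrices $\Gamma_1\in\mathbb F_2^{D\times m}$ and $\Gamma_2\in\mathbb F_2^{D\times r}$. Call a vector of $\mathbb F_2^D$ *light* if its Hamming weight is at most $D/50$. The binary entropy of $1/50$ is below $1/6$, so there are at most $2^{D/6}$ light vectors.

The probability that $\Gamma_1j+\Gamma_2z$ is light for some $(j,z)\ne0$ is at most $2^{m+r-D+D/6}\le2^{-5D/24}$. The probability that $x^\top\Gamma_2=0$ for some nonzero light $x$ is at most $2^{D/6-r}\le2^{1-D/3}$. These bounds sum to less than one, so we can fix matrices for which neither event occurs.

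For $j\in\mathbb F_2^m$, let

$$
A_j=\big\{(-1)^{\Gamma_1j+\Gamma_2z}:z\in\mathbb F_2^r\big\},
$$

with the power taken coordinatewise. Excluding the first event gives disjointness and the distance bound. Excluding the second makes any set of at most $D/50$ rows of $\Gamma_2$ linearly independent, so the corresponding coordinates are jointly uniform. ∎
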